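# An Asplund Space without the Weak Fixed Point Property, and Implicit Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a real Banach space with separable dual, a nonempty weakly compact convex subset $K$, and a nonexpansive mapping $S:K\to K$ without fixed points. The norm is locally uniformly rotund, Fréchet differentiable and uniformly Gâteaux differentiable. In particular, failure of the weak fixed point property does not force a space to contain $\ell_1$. The semigroup generated by $S-I$ on $K$ has no common fixed point. For this semigroup, the three implicit methods of Thuy and Hieu, with their parameter conditions and with $F=I-f$ for a contraction $f$ of $K$, have no strongly convergent subsequence.

2020 Mathematics Subject Classification: Primary 47H10, 47H09; Secondary 46B03, 46B22, 47J25

Keywords and phrases: nonexpansive mapping and semigroup, weak fixed point property, Asplund space, implicit iteration.

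## 1. Introduction

Let $E$ be a real Banach space and let $C\subset E$ be closed and convex. A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. The space $E$ has the *weak fixed point property* (w-FPP) if every such mapping has a fixed point whenever $C$ is nonempty and weakly compact.

Let $\{T(s):s\ge0\}$ be a strongly continuous semigroup of nonexpansive mappings with common fixed point set $\mathscr F$, and put $A_tx=\frac1t\int_0^tT(s)x\,ds$. Following Chen and Song [5] and others, Thuy and Hieu [21] studied the variational inequality
$$p^*\in\mathscr F,\qquad\langle F(p^*),j(p^*-p)\rangle\le0\quad\forall p\in\mathscr F,\tag{1.1}$$
where $j$ is the normalized duality mapping. For $\gamma_k\in(0,1)$, $\lambda_k\in(0,1]$ and $t_k>0$, they proposed the schemes
$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)A_{t_k}x_k,\qquad\gamma_k\to0,\ t_k\to\infty,\tag{1.2}$$
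$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)T(t_k)x_k,\qquad t_k\to0,\ \gamma_k/t_k\to0,\tag{1.3}$$
$$x_k=A_{t_k}(I-\lambda_kF)x_k,\qquad\lambda_k\to0,\ t_k\to\infty.\tag{1.4}$$
They stated the following result.

**Theorem 1.1.** [21] *Let $E$ have a uniformly Gâteaux differentiable norm, let the semigroup act on $E$ with $\mathscr F\ne\emptyset$, and let $F$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. If $E$ is uniformly convex, then* (1.2) *and* (1.4) *converge strongly to the solution of* (1.1)*. So does* (1.3)*, if $E$ is reflexive and $T(s)\to I$ uniformly on bounded sets as $s\to0$.*

The method of proof goes back to Reich [19] and to Takahashi and Ueda [20]. One minimizes a Banach limit of $\|x_k-\cdot\|^2$ and looks for a fixed point among the minimizers. In a uniformly convex space the minimizer is unique, and hence fixed. For (1.3), however, no convexity of the norm is assumed, and the argument yields only a weakly compact convex invariant set. A fixed point theorem is needed at this step. This raises the question whether smoothness, which does the rest of the work, can supply one.

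Uniform smoothness does so, by a theorem of Baillon [2]. Weak compactness alone does not.

**Theorem 1.2.** [1] *The space $L^1[0,1]$ fails the w-FPP.*

The reflexive case was settled in a recent preprint of OpenAI.

**Theorem 1.3.** [17] *Every reflexive Banach space has the w-FPP.*

An extension to spaces with the Radon–Nikodým property is presented in a note of Tanaka, as reported in [3, Section 6]. The corresponding class on the side of smoothness is that of *Asplund spaces*, whose duals have the Radon–Nikodým property. A separable space is Asplund exactly when its dual is separable, or equivalently when it has an equivalent Fréchet differentiable norm.

Several nonreflexive Asplund spaces are known to have the w-FPP. They include $c_0$ [14], the spaces $C(\omega^n+1)$ [10], and spaces whose duals have the weak\* uniform Kadec–Klee property [9]. Very recently, Barroso added the following result.

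**Theorem 1.4.** [3] *Every Banach space isomorphic to a subspace of $c_0$ has the w-FPP.*

The published counterexamples known to us are variants of Alspach's mapping, in $L^1$ or in spaces containing it.

In this paper we show that an Asplund space can fail the w-FPP. In our example the difference quotients of the norm converge uniformly in the direction for each point, and uniformly in the point for each direction. The norm is also locally uniformly rotund. Thus the joint uniformity in Baillon's theorem cannot be replaced by the two separate uniformities, and Theorem 1.3 extends neither to Asplund spaces nor to spaces without copies of $\ell_1$.

The main step is to approximate the identity on a neighborhood of Alspach's set by nonexpansive mappings that factor through weakly compact subsets of spaces with separable dual. Each coordinate of the approximation is an average over a sequence of coin tosses. Along suitable subsequences, almost every outcome gives a limit in one fixed countable set.

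This mechanism is related to Preiss's compact, non-tight families of measures on the rationals [18]. The recursive labels in Lemma 3.1 were suggested by the implicit constructions of Odell and Schlumprecht [16] and of Moore [15]. An infinite average built from Alspach's mapping occurs in [4], and increasing weights in a supremum norm occur in [13].

Section 2 collects the tools. Section 3 contains the approximation theorem, the counterexample and its consequence for (1.2)–(1.4).

## 2. Preliminaries

For a seminorm $q$, put $D_q(x,y)=2q(x)^2+2q(y)^2-q(x+y)^2\ge0$. For bounded sequences, $D_q(x_\nu,y_\nu)\to0$ if and only if the differences between $q(x_\nu)$, $q(y_\nu)$ and $q((x_\nu+y_\nu)/2)$ tend to zero.

A norm $q$ is *locally uniformly rotund* (LUR) if $D_q(x,x_\nu)\to0$ implies $x_\nu\to x$. A dual norm $q$ is *weak\* uniformly rotund* (W\*UR) if, for bounded sequences, $D_q(x_\nu,y_\nu)\to0$ implies that $x_\nu-y_\nu$ is weak\* null.

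**Lemma 2.1.** [7, Chapter II] *Every separable Banach space has an equivalent LUR norm. If the dual is separable, there is an equivalent norm whose dual norm is LUR and W\*UR. A norm is Fréchet differentiable if its dual norm is LUR, and uniformly Gâteaux differentiable if its dual norm is W\*UR.*

The next lemma is a known form of the Davis–Figiel–Johnson–Pełczyński factorization; see also [12].

**Lemma 2.2.** [6] *Let $\Lambda:Y\to W$ be a bounded operator between Banach spaces such that $\Lambda^*$ has separable range. Then $\Lambda=BA$, with bounded operators $A:Y\to Z$ and $B:Z\to W$, where $Z^*$ is separable. Moreover, a bounded subset of $Z$ is relatively weakly compact whenever its image under $B$ is.*

*Proof.* Apply [6, Lemma 1] to the image $G$ of the unit ball of $Y$. It gives a factorization in which $B^{**}$ is injective and $(B^{**})^{-1}(W)=Z$. In addition, for every $n$, $B$ maps the unit ball of $Z$ into the closure of $2^nG+2^{-n}\{w:\|w\|\le1\}$.

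The equality $(B^{**})^{-1}(W)=Z$ gives the assertion on weak compactness. The last property gives $\|B^*\xi\|\le2^n\|\Lambda^*\xi\|+2^{-n}\|\xi\|$ for all $n$, so $B^*$ has separable range. This range is dense in $Z^*$ because $B^{**}$ is injective. ∎

We write $\mathbb N=\{1,2,\dots\}$, and intervals of indices are intervals of integers. A *weight* is an element of
$$\mathcal W=\Big\{w\in\ell_1:\ w\ge0,\ \sum_nw_n\le1\Big\}.$$
It is *finite* if its support is finite. We write $w(I)=\sum_{n\in I}w_n$, with abbreviations such as $w[m,n]$. The *overlap* of two weights is
$$h_b(w)=\sum_n\min\{b_n,w_n\}.$$
For a finite weight $b$, an integer $p\ge0$ and $\alpha>0$, let
$$\Pi(b,p,\alpha)=\{n>p:\ \lfloor b(p,n]/\alpha\rfloor>\lfloor b(p,n)/\alpha\rfloor\}.$$
This set has at most $1/\alpha$ elements, and it meets every interval $I\subset(p,\infty)$ with $b(I)\ge\alpha$.

Let $g_\nu,g$ be uniformly bounded real functions on a set $M$. We use three relations:

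- $g_\nu\preceq g$ means that $\sup_{x\in M}\#\{\nu:g_\nu(x)>g(x)+\varepsilon\}<\infty$ for every $\varepsilon>0$;
- $g_\nu\rightsquigarrow g$ means that $g_\nu\preceq g$ and $-g_\nu\preceq-g$;
- $g_\nu\Rightarrow g$ means that $g_\nu\preceq g$ and $\sup_M(g-g_\nu)^+\to0$.

Each relation is preserved by passing to subsequences, changing finitely many terms, and adding uniformly null sequences. Each is also preserved by sums, maxima, minima, precomposition with an arbitrary map, and postcomposition with a nondecreasing continuous function.

If $(M,d)$ is a metric space, put
$$g^\flat(x)=\inf_{y\in M}\,[g(y)+d(x,y)],\qquad g^\sharp=-(-g)^\flat.$$
Both functions are 1-Lipschitz, and $g^\flat\le g\le g^\sharp$.

**Lemma 2.3.**

(a) *$g_\nu\Rightarrow g$ implies $g_\nu\rightsquigarrow g$, which implies weak convergence in $\ell_\infty(M)$.*

(b) *The operation $g\mapsto g^\flat$ preserves $\preceq$ and $\Rightarrow$.*

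(c) *If finite weights $b^\nu$ converge coordinatewise to $b$, then $h_{b^\nu}\Rightarrow h_b$ on $\mathcal W$ along a subsequence.*

(d) *If $v^\nu\to v$ coordinatewise in the unit ball of $\ell_2$, then $\langle v^\nu,\cdot\rangle\rightsquigarrow\langle v,\cdot\rangle$ on that ball along a subsequence.*

*Proof.* (a) The first implication is clear. If $g_\nu\rightsquigarrow g$, the arithmetic means of every subsequence converge uniformly to $g$. This gives the second.

(b) Given $x$, choose $y$ with $g(y)+d(x,y)<g^\flat(x)+\varepsilon$. Then $g_\nu^\flat(x)>g^\flat(x)+2\varepsilon$ forces $g_\nu(y)>g(y)+\varepsilon$. Also, $g_\nu\ge g-\varepsilon$ implies $g_\nu^\flat\ge g^\flat-\varepsilon$.

(c) We have $h_b-h_{b^\nu}\le\|(b-b^\nu)^+\|_1\to0$. Along a subsequence there are disjoint sets $I_\nu$ such that the mass of $(b^\nu-b)^+$ outside $I_\nu$ tends to zero. Then $h_{b^\nu}(w)\le h_b(w)+w(I_\nu)+o(1)$ uniformly in $w$, and $\sum_\nu w(I_\nu)\le1$.

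(d) Along a subsequence, $v^\nu-v$ differs by a null sequence from a bounded, disjointly supported sequence. Apply Bessel's inequality. ∎

Finally, we recall Alspach's mapping. Give $\Omega=\{-1,1\}^{\mathbb N}$ its uniform product measure, and let
$$Q=\Big\{y\in L^1(\Omega):\ |y|\le1,\ \int y=0\Big\}.$$
This set is convex and weakly compact. Define $\Theta,P:Q\to Q$ by
$$\Theta y(e,\omega)=y(\omega)+e\,(1-|y(\omega)|),\qquad Py(\omega)=\tfrac12\big(y(1,\omega)+y(-1,\omega)\big).$$
The mapping $P$ is the restriction of a linear operator of norm one on $L^1$. For $y,y'\in Q$,
$$\|\Theta y-\Theta y'\|_1=\|y-y'\|_1,\qquad\|\Theta y\|_1\ge\tfrac12,\qquad P\Theta y=y,\qquad\|P^ny\|_1\to0.\tag{2.1}$$
The first two facts follow from $|a+b|+|a-b|=2\max\{|a|,|b|\}$. The last follows by approximation with functions of finitely many coordinates.

Let $V$ be the countable set of $\pm1$-valued functions of finitely many coordinates. We regard $L^1$ as a subspace of $\ell_\infty(V)$ through the isometry $y\mapsto(\int vy)_{v\in V}$. By extending each coordinate, we extend $\Theta$ to a nonexpansive self-mapping of $\ell_\infty(V)$. The closed convex sets
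$$M_\eta=Q+\{x\in\ell_\infty(V):\|x\|\le\eta\},\qquad\eta>0,$$
are then invariant under $\Theta$.

## 3. Main results

We begin with two lemmas on weights. The first gives two ways of detecting overlap with a given weight. They share only a small set of coordinates.

**Lemma 3.1.** *For each $N\in\mathbb N$ there is a map $\tau_N:\mathcal W\to\mathcal W$, not increasing the maximum of the support, with the following property. To each $p\ge0$ and each finite weight $b$ supported in $(p,\infty)$ one can assign:*

- *a finite set $\mathcal M\subset[p,\infty)$ containing $p$;*
- *a color, $1$ or $2$, for each maximal interval ("gap") of $(p,\infty)\setminus\mathcal M$.*

*Let $\mathcal I_c$ consist of the gaps of color $c$ and the singletons $\{q\}$ with $q\in\mathcal M\setminus\{p\}$. Then:*

(i) *For $c=1,2$ and every $w\in\mathcal W$,*
$$h_b(w)\le6\cdot2^{-N}+2N\sum_{I\in\mathcal I_c}h_{\tau_N(b)1_I}(\tau_N(w)).$$

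(ii) *For fixed $N$ and $p$, every sequence $(b^\nu)$ of such weights has a subsequence along which $\mathcal M=\mathcal A\cup\mathcal A_\nu$, where $\mathcal A$ is fixed and $\min\mathcal A_\nu\to\infty$. Here $\min\emptyset=\infty$.*

*Proof.* Put $\lambda=2^{-N}$ and $a_0=1$. For $d\ge1$ let $a_d=\lambda^{\xi_d}$, where the $\xi_d$ are independent and $\xi_d$ is uniformly distributed on $\{4^d,\dots,2\cdot4^d-1\}$. Then
$$a_{d+1}\le\lambda a_d,\qquad\tfrac12a_{d+1}\ge\alpha_d:=\tfrac12\lambda^{2\cdot4^{d+1}}.$$

*Step 1: labels.* For $w\in\mathcal W$ and $n\in\mathbb N$, we define a random set of *labels* of $(w,n)$. The number $n$ is a label. Successively for $d=n-1,\dots,0$, declare $d$ a label if
$$w[d^+,n]\le a_d,$$
where $d^+$ is the least label greater than $d$. List the labels as $0=X_0<\dots<X_l=n$, and put $X_i=n$ for $i>l$. Then
$$X_i<X_{i+1}\quad\Longrightarrow\quad w[X_{i+1},n]\le a_{X_i},\tag{3.1}$$
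$$X_i+1<X_{i+1}\quad\Longrightarrow\quad w[X_{i+1},X_{i+2}]\ge\alpha_{X_i}.\tag{3.2}$$
Indeed, (3.1) is the definition. In (3.2), the number $X_i+1$ is not a label, so $w[X_{i+1},n]>a_{X_i+1}$. On the other hand, $w(X_{i+2},n]$ either vanishes or, by (3.1), is at most $a_{X_{i+1}}\le\frac12a_{X_i+1}$.

Define
$$\tau_N(w)_d=\frac1N\sum_{i=2}^{N+1}\sum_nw_n\,\mathbb P\{X_i(w,n)=d\},\qquad d\in\mathbb N.$$
This map preserves total mass and does not increase the maximum of the support.

*Step 2: the set $\mathcal M$.* Put $\mathcal M_0=\{p\}$,
$$\mathcal M_{i+1}=\bigcup_{q\in\mathcal M_i}\big(\{q,q+1\}\cup\Pi(b,q,\alpha_q)\big),$$
and $\mathcal M=\mathcal M_N$. Each $q$ produces at most $2+1/\alpha_q$ points, none smaller than $q$. Hence (ii) holds for every $\mathcal M_i$, by induction on $i$.

Call $n$ *late* if $b[1,n]>\lambda$. The other indices have total $b$-mass at most $\lambda$. Fix a late $n$ and consider the labels of $(b,n)$. We have $X_2>p$, because either $X_2=n$, or $b[X_2,n]\le a_{X_1}\le\lambda$ by (3.1). Thus $p$ lies in $[X_0,X_1]$ or in $[X_1,X_2]$.

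Suppose that $q\in\mathcal M_i\cap[X_i,X_{i+1}]$. If $X_{i+1}\le q+1$, then $X_{i+1}\in\mathcal M_{i+1}$. Otherwise (3.2) gives $b[X_{i+1},X_{i+2}]\ge\alpha_{X_i}\ge\alpha_q$, so $[X_{i+1},X_{i+2}]$ meets $\Pi(b,q,\alpha_q)$. By induction, $[X_i,X_{i+1}]$ meets $\mathcal M$ for $1\le i\le N$. Consequently, either one of $X_2,\dots,X_{N+1}$ belongs to $\mathcal M\setminus\{p\}$, or these labels lie in $N$ different gaps.

*Step 3: the coloring.* Say that $n$ *fails* if $\{X_2,\dots,X_{N+1}\}$ misses $\bigcup\mathcal I_1$ or misses $\bigcup\mathcal I_2$. Color the gaps independently at random. By Step 2, for any values of the $a_d$, a late $n$ fails with probability at most $2^{1-N}$. We can therefore fix a coloring for which
$$\sum_{n\text{ late}}b_n\,\mathbb P\{n\text{ fails}\}\le2\lambda,\tag{3.3}$$
where $\mathbb P$ refers only to the $a_d$.

*Step 4: proof of* (i). Let $s_n=\min\{b_n,w_n\}$. Call $n\in\operatorname{supp}s$ *good* if
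$$s[d,n]\ge\lambda\,(b+w)[d,n]\qquad(1\le d\le n).$$
Cover the remaining points of $\operatorname{supp}s$, from right to left, by disjoint intervals violating this inequality. It follows that their total $s$-mass is at most $2\lambda$.

For good $n$, all the ratios $b[d,n]/w[d,n]$ lie in $[\lambda,1/\lambda]$. Suppose that the labels of $(b,n)$ and $(w,n)$ agree above $d\ge1$. They disagree at $d$ only if $a_d$ lies in the half-open interval between $b[d^+,n]$ and $w[d^+,n]$. This interval is determined by $a_{d+1},a_{d+2},\dots$ and contains at most one power of $\lambda$. The two sets of labels therefore coincide with probability at least $1-\sum_{d\ge1}4^{-d}=\frac23$.

Both $\tau_N(b)_d$ and $\tau_N(w)_d$ are at least
$$\frac1N\sum_{i=2}^{N+1}\sum_ns_n\,\mathbb P\{\text{the two sets of labels coincide and }X_i=d\}.$$
Sum over $d\in\bigcup\mathcal I_c$, keep only the good late $n$, and use (3.3). This gives
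$$N\sum_{I\in\mathcal I_c}h_{\tau_N(b)1_I}(\tau_N(w))\ge\tfrac23\big(h_b(w)-3\lambda\big)-2\lambda,$$
which implies (i). ∎

We fix these assignments once and for all. Let $\mathcal D$ be the smallest set of functions on $\mathcal W$ that contains the rational constants and the functions $h_b$ for finite rational weights $b$, and is closed under sums, maxima, minima and precomposition with each $\tau_N$. The set $\mathcal D$ is countable.

Give $\mathbb U=\{1,2\}^{\mathbb N}$ its uniform product measure. For $u\in\mathbb U$, write $u'=(u_2,u_3,\dots)$.

**Lemma 3.2.** *For $m\in\mathbb N$, finite weights $b$ and $u\in\mathbb U$, there are functions $\Phi^u_{m,b}\in\mathcal D$ with the following properties.*

(i) *For fixed $m$ and $b$, the function $\Phi^u_{m,b}$ depends on finitely many coordinates of $u$, and*
$$h_b\le\Phi^u_{m,b}\le h_b+3\cdot2^{-m}.$$

(ii) *For fixed $m$, every sequence $(b^\nu)$ of finite weights has a subsequence along which, for almost every $u$, we have $\Phi^u_{m,b^\nu}\Rightarrow\Phi^u$ for some $\Phi^u\in\mathcal D$.*

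*Proof.* Put $\kappa=2^{-m}$, $N=2m+3$ and $\varepsilon=6\cdot2^{-N}\le\kappa^2$. Round each $b_n$ down to a multiple of $2^{-m-n}$, obtaining a weight $\bar b$ with $h_{\bar b}\le h_b\le h_{\bar b}+\kappa$. The function $\Phi^u_{m,b}$ will depend on $b$ only through $\bar b$.

If $\bar b$ is supported in $[1,m]$, put $\Phi^u_{m,b}=\kappa+h_{\bar b}$.

Otherwise, write $\Pi(\bar b,0,\kappa)=\{p_1<\dots<p_r\}$, and put $p_0=0$ and $p_{r+1}=\infty$. Then $r\le1/\kappa$, and the weights $b_{(i)}=\bar b1_{(p_i,p_{i+1})}$ have mass less than $\kappa$. Let $\mathcal I^i_c$ be the families that Lemma 3.1 assigns to $N,p_i,b_{(i)}$. Define
$$G_i^u=\min\Big\{\kappa,\ \varepsilon+2N\sum_{I\in\mathcal I^i_{u_1}}\Phi^{u'}_{m+\min I,\ \tau_N(b_{(i)})1_I}\circ\tau_N\Big\},\tag{3.4}$$
$$H_i^u=h_{\bar b1_{[1,p_i]}}+G_i^u+(r-i)\varepsilon,\qquad\Phi^u_{m,b}=\kappa+\max_{0\le i\le r}H_i^u.$$
The recursion terminates, because $m$ increases and the maximum of the support does not. Hence $\Phi^u_{m,b}$ belongs to $\mathcal D$ and depends on finitely many coordinates of $u$.

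By induction and Lemma 3.1(i), we have $h_{b_{(i)}}\le G_i^u\le\kappa$. Therefore
$$h_{\bar b1_{[1,p_{i+1})}}+(r-i)\varepsilon\le H_i^u\le h_{\bar b}+2\kappa.\tag{3.5}$$
Taking $i=r$ in the lower bound completes the proof of (i).

For (ii), a diagonal argument shows that it is enough to prove, for each $d\ge0$, the same assertion with an exceptional set of measure at most $2^{-d}$. We use induction on $d$, simultaneously for all $m$. The case $d=0$ is trivial. Let $d\ge1$. Below we pass to subsequences finitely many times, independently of $u$.

Each coordinate of $\bar b^\nu$ takes finitely many values. We may thus assume that each is eventually constant, and we call the limit weight $b$. If infinitely many $\bar b^\nu$ are supported in $[1,m]$, there is a constant subsequence and we are done.

Otherwise, we may assume that $r$ is constant. We may also assume that, for some $j\le r$, the numbers $p_0,\dots,p_j$ and the weight $\bar b^\nu1_{[1,p_j]}$ are constant, while $p_i\to\infty$ for $j<i\le r$. We examine $H_i^u$ in three cases.

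*The terms with $i<j$* do not depend on $\nu$.

*The terms with $i>j$.* By (i), the sum in (3.4) differs by at most $3\cdot2^{-p_i}$ from $h_e\circ\tau_N$. Here $e$ is a finite weight supported beyond $p_i$, and it depends on $u$ only through $u_1$. Lemma 2.3(c) gives, along a subsequence and for every $u$,
$$G_i^u\Rightarrow\varepsilon,\qquad H_i^u\Rightarrow h_b+(r-i+1)\varepsilon\le h_b+(r-j)\varepsilon.\tag{3.6}$$

*The term with $i=j$.* Apply Lemma 3.1(ii) and put $q=\max\mathcal A$. The intervals in $\mathcal I_1^j\cup\mathcal I_2^j$ are of three kinds.

1. Intervals contained in $[1,q]$. There are finitely many possibilities for these intervals, their colors and their rounded weights. We may assume that their contribution to (3.4) does not depend on $\nu$.
2. Intervals contained in $[\min\mathcal A_\nu,\infty)$. As in the preceding case, their total contribution satisfies $\Rightarrow0$ along a subsequence, for every $u$.
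3. The single gap $(q,\min\mathcal A_\nu)$. We may assume that its color $c$ is constant. It contributes nothing if $u_1\ne c$. If $u_1=c$, apply the induction hypothesis with $m+q+1$ in place of $m$. Outside a set of $u'$ of measure at most $2^{1-d}$, its contribution converges in the sense of $\Rightarrow$ to a member of $\mathcal D$.

Thus $H_j^u\Rightarrow H^u\in\mathcal D$ outside a set of $u$ of measure at most $2^{-d}$. Passing to the pointwise limit in (3.5) gives $H^u\ge h_b+(r-j)\varepsilon$. By (3.6), the limits of the terms with $i>j$ do not affect the maximum. Hence $\Phi^u_{m,b^\nu}$ converges in the sense of $\Rightarrow$ to
$$\kappa+\max\{H_0^u,\dots,H_{j-1}^u,H^u\}\in\mathcal D.\qquad∎$$

We can now prove the approximation theorem.

**Theorem 3.1.** *Let $0<\eta<1$. There are a Banach space $Z$ with separable dual, a weakly compact convex set $C\subset Z$, a nonexpansive mapping $\chi:M_\eta\to C$, and a linear operator $B:Z\to\ell_\infty(V)$ with $\|B\|\le1$, such that $B(C)\subset M_{4\eta}$ and*
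$$\|B\chi(x)-x\|\le3\eta\quad(x\in M_\eta),\qquad\|z\|\le\max\{\|Bz\|,\eta\}\quad(z\in C).$$

*Proof.* Write $M=M_\eta$. For each $x\in M$, choose $\rho(x)\in Q$ with $\|\rho(x)-x\|\le\eta$. No continuity of $\rho$ is required. Identify $L^2(\Omega)$ with $\ell_2$ through the Walsh basis. Then $Q$ and $V$ lie in the unit ball, and the members of $V$ have finite support. Let $w(x)\in\mathcal W$ be the sequence of squared coordinates of $\rho(x)$.

*Step 1: approximating a coordinate.* Fix $v\in V$. Round its $n$th coordinate toward zero to a multiple of $2^{-n}\eta$. This gives $\bar v$ with $\|\bar v-v\|_2\le\eta$, and so
$$|\langle\bar v,\rho(x)\rangle-x(v)|\le2\eta\qquad(x\in M).\tag{3.7}$$
Put $b=(\bar v_n^2)_n$ and write $\Pi(b,0,\eta^2)=\{p_1<\dots<p_r\}$. Let $p_0=0$, $p_{r+1}=\infty$ and $I_i=(p_i,p_{i+1})$. For $0\le i\le r$ and $u\in\mathbb U$, define functions on $M$ by
$$f_i(x)=\langle\bar v1_{[1,p_i]},\rho(x)\rangle,\qquad e_i(x)=\min\Big\{\eta,\ \sqrt{2\,\Phi^u_{p_i+1,\,b1_{I_i}}(w(x))}\Big\},$$
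$$L_i=f_i+e_i-\eta,\qquad U_i=f_i-e_i+\eta.$$

The Cauchy–Schwarz inequality gives $\sum_{I_i}\sqrt{b_nw_n}\le\eta$ for $w\in\mathcal W$. Writing $b_nw_n$ as the product of the minimum and the maximum, it also gives $\sum_{I_i}\sqrt{b_nw_n}\le(2h_{b1_{I_i}}(w))^{1/2}$. Hence $|\langle\bar v1_{I_i},\rho(\cdot)\rangle|\le e_i$, and
$$\langle\bar v1_{[1,p_{i+1})},\rho(\cdot)\rangle-\eta\ \le\ L_i\ \le\ U_i\ \le\ \langle\bar v1_{[1,p_{i+1})},\rho(\cdot)\rangle+\eta.\tag{3.8}$$

Set
$$\zeta_{-1}=0,\qquad\zeta_i=\max\{L_i^\flat,\min\{\zeta_{i-1},U_i^\sharp\}\},\qquad g_v^u=\zeta_r,\qquad g_v=\int_{\mathbb U}g_v^u\,du.$$
The integral is a finite convex combination. All these functions are 1-Lipschitz and bounded by $2$. Since $L_i^\flat\le U_i^\sharp$, we have $L_i^\flat\le\zeta_i\le U_i^\sharp$.

By (3.7) and (3.8), $x(v)-3\eta\le L_r(x)$ and $U_r(x)\le x(v)+3\eta$. As $x\mapsto x(v)$ is 1-Lipschitz, the same bounds hold for $L_r^\flat$ and $U_r^\sharp$. Thus
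$$|g_v(x)-x(v)|\le3\eta\qquad(x\in M).\tag{3.9}$$

*Step 2: limits of the approximations.* Let $\mathcal E$ be the set of all functions $\zeta_r$ given by the formulas above when we allow any finitely supported rounded vector $\bar v$ in the unit ball, any integers $0=p_0<\dots<p_r$, and any nonnegative members of $\mathcal D$ in place of the functions $\Phi$. This is a countable set of 1-Lipschitz functions bounded by $2$.

We claim that every sequence $(v^\nu)$ in $V$ has a subsequence along which, for almost every $u$,
$$g^u_{v^\nu}\rightsquigarrow g^u\quad\text{for some }g^u\in\mathcal E.\tag{3.10}$$

Pass to a subsequence on which each coordinate of $\bar v^\nu$ is eventually constant, with limit vector $v^\infty$, and on which $r$ is constant. We may assume that $p_0,\dots,p_j$ and $\bar v^\nu1_{[1,p_j]}$ are constant, while $p_i\to\infty$ for $j<i\le r$. Then $\zeta_{j-1}$ and $f_j$ do not depend on $\nu$. Put $f_\infty=\langle v^\infty,\rho(\cdot)\rangle$.

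By Lemma 3.2(ii), along a further subsequence and for almost every $u$, we have $L_j\Rightarrow L$ and $-U_j\Rightarrow-U$, where $L$ and $U$ are formed from $f_j$ and a member of $\mathcal D$. By (3.8),
$$f_\infty-\eta\le L\le U\le f_\infty+\eta.$$
Lemma 2.3(a),(b) now gives
$$\zeta_j\rightsquigarrow g^u:=\max\{L^\flat,\min\{\zeta_{j-1},U^\sharp\}\}\in\mathcal E,\qquad L^\flat\le g^u\le U^\sharp.$$

Let $i>j$. By Lemma 3.2(i) and Lemma 2.3(c),(d), we may assume that $f_i\rightsquigarrow f_\infty$ and that $e_i\Rightarrow0$ for every $u$. Hence $L_i\preceq f_\infty-\eta\le L$, and Lemma 2.3(b) gives $L_i^\flat\preceq g^u$. In the same way, $-U_i^\sharp\preceq-g^u$. Since
$$\min\{\zeta_{i-1},U_i^\sharp\}\le\zeta_i\le\max\{L_i^\flat,\zeta_{i-1}\},$$
induction on $i$ gives $\zeta_i\rightsquigarrow g^u$ for $j\le i\le r$. This proves (3.10).

Countably many points of $M$ separate the members of $\mathcal E$. The sets $\{u:g^u=g\}$, $g\in\mathcal E$, are therefore measurable; let $\pi_g$ be their measures. By Lemma 2.3(a) and dominated convergence,
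$$g_{v^\nu}\to\sum_{g\in\mathcal E}\pi_g\,g\quad\text{weakly in }\ell_\infty(M).$$

Let $\Gamma$ be the weak closure of $\{g_v:v\in V\}$ in $\ell_\infty(M)$. By the Eberlein–Šmulian theorem, $\Gamma$ is weakly compact and each of its points is the weak limit of a sequence $(g_{v^\nu})$. So every member of $\Gamma$ is a countable convex combination of members of $\mathcal E$.

Let $\operatorname{Lip}(M)$ be the space of bounded Lipschitz functions, with norm $\max\{\|g\|_\infty,\operatorname{Lip}g\}$. These convex series converge in that norm. Hence **$\Gamma$ is norm separable in $\operatorname{Lip}(M)$.**

*Step 3: factorization.* Let $Y\subset\operatorname{Lip}(M)^*$ be the closed span of the evaluations $\delta_x$, $x\in M$. Then $\|\delta_x\|\le1$ and $\|\delta_x-\delta_y\|\le\|x-y\|$. Define
$$\Lambda:Y\to\ell_\infty(V),\qquad\Lambda\mu=(\mu(g_v))_{v\in V}.$$

Viewed in $Y^*$, the set $\Gamma\cup(-\Gamma)$ is weak\* compact and norm separable. Its weak\* closed convex hull contains the image of the unit ball under $\Lambda^*$. Each point of this hull is the barycenter of a Radon probability measure on $\Gamma\cup(-\Gamma)$. The barycenter is a Bochner integral, because the set is norm separable and closed balls are weak\* closed. It therefore lies in the norm closed span of $\Gamma$. Thus $\Lambda^*$ has separable range.

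The operator $\ell_1(V)\to\ell_\infty(M)$ sending the unit vectors to the $g_v$ is weakly compact, and so is its adjoint. Hence $\{\Lambda\delta_x:x\in M\}$ is relatively weakly compact.

Factor $\Lambda=BA$ through $Z$ by Lemma 2.2. Put $\chi(x)=A\delta_x$ and $C=\overline{\operatorname{conv}}\,\chi(M)$. The set $C$ is weakly compact by that lemma and Krein's theorem. By (3.9), $\|B\chi(x)-x\|\le3\eta$, and hence $B(C)\subset M_{4\eta}$.

Finally, choose $\sigma>0$ with $\sigma\|A\|\le\eta$, and give $Z$ the equivalent norm $\max\{\|Bz\|,\sigma\|z\|\}$. Since every $g_v$ is 1-Lipschitz, $\chi$ is nonexpansive for this norm. The remaining assertions are immediate. ∎

Our main result is the following.

**Theorem 3.2.** *There are a real Banach space $E$ with separable dual, a nonempty weakly compact convex set $K\subset E$, and a nonexpansive mapping $S:K\to K$ with no fixed point. The norm of $E$ can be chosen to be simultaneously LUR, Fréchet differentiable and uniformly Gâteaux differentiable.*

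*Proof.* Put $\eta_k=4^{-k-3}$ for $k\ge1$. Let $Z_k,C_k,\chi_k,B_k$ be given by Theorem 3.1 with $\eta=\eta_{k+1}$. Then $B_k(C_k)\subset M_{\eta_k}$, and the elements of $C_k$ have norm at most $1+\eta_k$. The space
$$E=\Big(\bigoplus_{k\ge1}Z_k\Big)_{c_0}$$
has separable dual. The mappings
$$\varphi_k=\chi_k\circ\Theta\circ B_{k+1}:C_{k+1}\to C_k$$
are well defined and nonexpansive. For $z\in C_{k+1}$ and $y\in Q$,
$$\|B_{k+1}z-y\|\le\eta_{k+1}\quad\Longrightarrow\quad\|B_k\varphi_k(z)-\Theta y\|\le\eta_k.\tag{3.11}$$
Such a $y$ always exists, so (2.1) gives $\|\varphi_k(z)\|\ge\frac12-\eta_k$.

*Step 1: the set $K$.* Let $K$ consist of those $z\in\prod_kC_k$ for which, for every $k$, there is $y_k\in Q$ with
$$\|B_kz_k-y_k\|\le\eta_k,\qquad\|B_{k+1}z_{k+1}-Py_k\|\le\eta_{k+1}.\tag{3.12}$$
Since $Q$ is convex and weakly compact, each of these conditions defines a convex set that is compact in the product of the weak topologies.

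For $n\ge1$ and $z\in\prod_kC_k$, define $R_nz$ by
$$(R_nz)_k=z_k\quad(k\ge n),\qquad(R_nz)_k=\varphi_k\varphi_{k+1}\cdots\varphi_{n-1}(z_n)\quad(k<n).$$
By (3.11) and $P\Theta y=y$, the point $R_nz$ satisfies (3.12) for $k<n$. So $K\ne\emptyset$ by compactness, and $R_n(K)\subset K$.

Let $z\in K$. Then $\|y_{k+1}-Py_k\|\le2\eta_{k+1}$, and so
$$\|y_k\|\le\|P^{k-j}y_j\|+2\sum_{i>j}\eta_i\qquad(k>j).$$
Letting $k\to\infty$ and then $j\to\infty$, we obtain $y_k\to0$ from (2.1). Thus $\|z_k\|\le\|y_k\|+\eta_k\to0$, and $K\subset E$. On bounded subsets of $E$, the weak topology is the product of the weak topologies. Hence $K$ is weakly compact.

*Step 2: the mapping $S$.* Put $S=9\sum_{n\ge1}10^{-n}R_n$, which maps $K$ into $K$. With $\mu_k=10^{-k}$, we have
$$(Sz)_k=(1-\mu_k)z_k+\mu_k\psi_k(z),\qquad\psi_k(z)=9\sum_{i\ge1}10^{-i}(R_{k+i}z)_k.\tag{3.13}$$
For $z,z'\in K$,
$$\|\psi_k(z)\|\ge\tfrac9{10}\big(\tfrac12-\eta_k\big)-\tfrac1{10}(1+\eta_k)\ge\tfrac13,\qquad\|\psi_k(z)-\psi_k(z')\|\le\sup_{i>k}\|z_i-z_i'\|.\tag{3.14}$$
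A fixed point would satisfy $z_k=\psi_k(z)$ for every $k$, contrary to $\|z_k\|\to0$. So $S$ has no fixed point.

Put $\theta_k=1-2^{-k}$ and $\beta_k=\mu_k(1-\theta_k/\theta_{k+1})>0$. Consider the equivalent norms
$$\|z\|_-=\sup_k\theta_k\|z_k\|,\qquad\|z\|_+=\sup_k\frac{\theta_k\|z_k\|}{1-\beta_k}.$$
By (3.13) and (3.14), $\|Sz-Sz'\|_+\le\|z-z'\|_-$. Therefore $S$ is nonexpansive for every norm in
$$\mathcal N=\{q:\ q\text{ is a norm on }E\text{ and }\|\cdot\|_-\le q\le\|\cdot\|_+\}.$$
This proves the first assertion. It remains to choose a suitable member of $\mathcal N$.

*Step 3: an LUR member.* Let $|\cdot|\le\|\cdot\|_-$ be an equivalent LUR norm on $E$. Put
$$r_k(z)=\big(\theta_k^2\|z_k\|^2+\beta_k^2|z|^2\big)^{1/2},\qquad r=\sup_kr_k.$$
If $\|z\|_+\le1$, then $r_k(z)\le(1-\beta_k)+\beta_k=1$. Hence $r\in\mathcal N$.

Suppose that $r(z)=1$ and $D_r(z,z^\nu)\to0$. Choose $k_\nu$ with $r_{k_\nu}(z+z^\nu)\to2$. Then $r_{k_\nu}(z)\to1$ and $r_{k_\nu}(z^\nu)\to1$. Since $r_k(z)\to0$ as $k\to\infty$, the indices $k_\nu$ are bounded. The inequality $D_{r_k}\ge\beta_k^2D_{|\cdot|}$ now gives $z^\nu\to z$. So $r$ is LUR.

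*Step 4: a member with LUR and W\*UR dual norm.* For $\xi=(\xi_k)\in E^*$, write $[\xi_k]=\|\xi_k\|/\theta_k$. Then
$$\|\xi\|_-^*=\sum_k[\xi_k],\qquad\|\xi\|_+^*=\sum_k(1-\beta_k)[\xi_k].$$
By Lemma 2.1, choose equivalent dual norms $|\cdot|_k\le[\,\cdot\,]$ on $Z_k^*$ that are LUR and W\*UR. Set
$$s_k(\xi)=\|\xi\|_-^*-\beta_k[\xi_k],\qquad\tilde s_k(\xi)=s_k(\xi)+\beta_k|\xi_k|_k,$$
$$s(\xi)^2=\tfrac12\big(\|\xi\|_-^*\big)^2+\sum_k2^{-k-2}\big(s_k(\xi)^2+\tilde s_k(\xi)^2\big).$$
All these norms are weak\* lower semicontinuous and lie between $\|\cdot\|_+^*$ and $\|\cdot\|_-^*$. So $s$ is dual to a member of $\mathcal N$.

Suppose that $D_s(\xi^\nu,\zeta^\nu)\to0$ for bounded sequences. Each of $\|\cdot\|_-^*$, $s_k$ and $\tilde s_k$ then takes asymptotically equal values at $\xi^\nu$, at $\zeta^\nu$ and at their midpoint. The same is true of $(\tilde s_k-s_k)/\beta_k$, and so $D_{|\cdot|_k}(\xi_k^\nu,\zeta_k^\nu)\to0$ for every $k$. It follows that $\xi^\nu-\zeta^\nu$ is weak\* null.

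If $\zeta^\nu=\zeta$ is constant, then $\xi_k^\nu\to\zeta_k$ in norm for every $k$, and $\|\xi^\nu\|_-^*\to\|\zeta\|_-^*$. In an $\ell_1$-sum this implies $\xi^\nu\to\zeta$. Thus $s$ is W\*UR and LUR.

*Step 5: combining the properties.* We use the category argument of [11]. The set $\mathcal N$ is complete for uniform convergence on the unit ball of $\|\cdot\|_-$. Let $\mathcal O_j$ consist of those $q\in\mathcal N$ for which there are $t\in(0,1/j)$ and $q_0\in\mathcal N$ with
$$\sup_{\|z\|_-\le1}\big|q(z)^2-(1-t)q_0(z)^2-t\,r(z)^2\big|<t^2.$$
Each $\mathcal O_j$ is open and dense. If $q\in\bigcap_j\mathcal O_j$, then on each bounded set we have $D_q\ge tD_r-ct^2$ for arbitrarily small $t>0$, with $c$ depending only on the set. So $D_q\to0$ implies $D_r\to0$, and $q$ is LUR.

Passing to dual norms is a homeomorphism of $\mathcal N$ onto the set of dual norms between $\|\cdot\|_+^*$ and $\|\cdot\|_-^*$. The same argument there, with $s$ in place of $r$, gives a residual set of $q\in\mathcal N$ whose dual norms are LUR and W\*UR. By Baire's theorem the two residual sets meet. Lemma 2.1 completes the proof. ∎

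Since $E^*$ is separable, $E$ is an Asplund space and contains no isomorphic copy of $\ell_1$, and hence none of $L^1$. We now return to the implicit methods.

**Theorem 3.3.** *Let $E$, $K$ and $S$ be as constructed in Theorem 3.2. Then $S-I$ generates a nonexpansive semigroup $\{T(s):s\ge0\}$ on $K$ that has no common fixed point and satisfies $\sup_{x\in K}\|T(s)x-x\|\to0$ as $s\to0$.*

*Let $f:K\to K$ be a strict contraction and let $F=I-f$. Then each of* (1.2)–(1.4)*, with the parameter conditions stated there, defines a unique sequence in $K$, and this sequence has no strongly convergent subsequence.*

*Proof.* For $x\in K$, Picard iteration gives a unique solution in $K$ of
$$z(t)=e^{-t}x+\int_0^te^{s-t}Sz(s)\,ds,$$
that is, of $z'=Sz-z$ with $z(0)=x$. Put $T(t)x=z(t)$. By Gronwall's inequality, this is a nonexpansive semigroup. Its common fixed points are the fixed points of $S$, so there are none. With $R=\operatorname{diam}K$,
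$$\|T(t)x-x\|\le Rt,\qquad\|T(t)x-x-t(Sx-x)\|\le Rt^2.\tag{3.15}$$

The mapping $I-\lambda_kF=(1-\lambda_k)I+\lambda_kf$ is a strict contraction of $K$. Hence each of (1.2)–(1.4) has a unique solution $x_k\in K$.

For (1.3), we have $\|x_k-T(t_k)x_k\|\le R\gamma_k$. By (3.15), $\|Sx_k-x_k\|\le R(\gamma_k/t_k+t_k)\to0$. A strong cluster point would be fixed by $S$, which is impossible.

For (1.2) and (1.4), the quantity $\|x_k-A_{t_k}x_k\|$ is at most $R\gamma_k$ and $R\lambda_k$, respectively. Since $A_t$ is nonexpansive, it is enough to show that
$$\liminf_{t\to\infty}\|A_ty-y\|>0\qquad\text{for every }y\in K.\tag{3.16}$$

Let $z(s)=T(s)y$. By (3.13), $z_n'=\mu_n(\psi_n(z)-z_n)$, and so $\|z_i(s)-y_i\|\le3\mu_ns$ for $i\ge n$. By (3.14),
$$\|z_n'(s)-\mu_n(\psi_n(y)-y_n)\|\le6\mu_n^2s.$$
Integrating and then averaging over $[0,t]$, we obtain
$$\|(A_ty-y)_n\|\ge\tfrac12\mu_nt\,\|\psi_n(y)-y_n\|-(\mu_nt)^2.$$

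For large $t$, choose $n$ with $\frac1{160}<\mu_nt\le\frac1{16}$. Then $n\to\infty$ as $t\to\infty$, so eventually $\|\psi_n(y)-y_n\|\ge\frac14$ by (3.14). The right-hand side is then at least $\mu_nt/16>1/2560$. This proves (3.16). ∎

**Remark.** Theorem 3.3 does not contradict Theorem 1.1: our space is not reflexive, the semigroup acts only on $K$, and $\mathscr F=\emptyset$. It shows that weak compactness, together with all the smoothness and rotundity in Theorem 3.2, cannot supply the existence step in such convergence theorems. Theorem 3.2 makes no claim about spaces of continuous functions on scattered compacta of infinite height, which are discussed in [8].
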